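\documentclass[a4paper, 10pt, notitlepage]{article}

\usepackage{amsthm, amsmath, amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hd}{\underline{d}}

\title{Polytopal hypodifferentials of convex functions: an intrinsic characterization and automatic Lipschitz continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
An iteration of hypodifferential descent is a quadratic program of fixed size when the hypodifferentials of the objective are polytopes with boundedly many vertices. We determine which Lipschitz convex functions on $\R^d$ have such hypodifferentials with the Lipschitz property. The criterion does not mention polytopes: at every point, and for all but a bounded number of dyadic radii, the tangents taken in a ball must predict the function up to a quadratic error in a ball four times larger. It follows that a polytopal Lipschitzian approximation, however irregularly it depends on the point, can be replaced by a consistent and Lipschitz continuous one. The reverse implication fails already for triangles. If size is measured by dimension instead of vertices, the valid and the invalid implications change places. This answers, for hypodifferentials of bounded size, a question of Dolgopolik. The class we characterize is strictly larger than that of convex finite maxima of $C^{1,1}$ functions, but the two classes have the same semialgebraic members.
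\end{abstract}

\section{Introduction}

A convex function has a Lipschitz continuous gradient if and only if at every point it is approximated by an affine function with a uniformly quadratic error \cite[Theorem~2.1.5]{Nesterov}. The ``if'' part is a converse of Taylor's theorem: accuracy forces the approximations to depend regularly on the point. In Demyanov's codifferential calculus \cite{DemyanovRubinov} one affine function is replaced by the maximum of a compact family of them, called a \textit{hypodifferential}. This family, unlike the subdifferential, can vary continuously with the point.

Dolgopolik \cite{Dolgopolik} developed the convex theory and studied two nonsmooth counterparts of a Lipschitz gradient. A hypodifferential map may be \textit{Lipschitz continuous}, or it may be a \textit{Lipschitzian approximation}, which means that its error is uniformly quadratic. A map of both kinds is said to have the \textit{Lipschitz property}. He proved that consistent Lipschitzian approximations yield an accelerated method with the rate $\mathcal{O}(1/k^2)$, and asked whether the two notions are equivalent, possibly under additional assumptions \cite[Subsection~3.4]{Dolgopolik}.

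For an individual map neither implication holds, for elementary reasons (Remark~\ref{rem:single}). As a question of existence with no limit on size, it is vacuous, since every convex function on $\R^d$ has maps with both properties on bounded sets \cite[Theorem~3.4]{Dolgopolik}. These maps, however, store the whole function, and the cost of working with hypodifferentials is the drawback stressed in \cite{Dolgopolik}. So the question that matters for the methods is which functions have \textit{small} hypodifferentials of either kind.

The sufficient conditions that we know start from a formula for the function. Finite maxima of smooth functions are treated in \cite[Section~2.3]{Nesterov} and, for hypodifferential descent, in the recent paper \cite{Abbasov}. Calculus rules preserving both properties are given in \cite{Dolgopolik}, and Griewank \cite{Griewank} proved both for the piecewise linearization of programs built from smooth operations and absolute values. The piecewise smooth functions of \cite{ZhangSra,LinZhang} are defined by a finite cover by regions of smoothness. Kuntz \cite{Kuntz} characterized continuously codifferentiable functions, but with no control of the size or of the order of the error. We know of no earlier necessary and sufficient condition, and of no converse Taylor theorem, for hypodifferentials of bounded size.

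We have two aims. The first is to prove such a theorem. Theorem~\ref{thm:main} shows that polytopal hypodifferentials of bounded size with the Lipschitz property exist exactly when the number of \textit{exceptional radii} of the function at a point is bounded. It also shows that polytopal approximations chosen at each point separately are enough for their existence. The proof cannot proceed by finding finitely many smooth pieces, because there need not be such pieces (Example~\ref{ex:notmax}). The second aim is to settle the remaining implications. With ``$\Rightarrow$'' referring to the existence of maps of bounded size, the answers are as follows.
\begin{center}
\begin{tabular}{l|c|c}
measure of size & approximation $\Rightarrow$ continuity & continuity $\Rightarrow$ approximation \\ \hline
number of vertices & yes & no, even for triangles \\
rank & no: rank $1$ may become rank $d$ & yes, with the same rank
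\end{tabular}
\end{center}

Several ideas in the proof of the main theorem come from other subjects. Counting scales is the basic device of quantitative stratification \cite{CheegerNaber}, and the induction over blow-ups is a form of Federer's dimension reduction. We combine linear programming duality with $\varepsilon$-nets as Alon and Kleitman do \cite{AlonKleitman}, and glue local models in the spirit of Whitney's extension theorem \cite[Chapter~VI]{Stein}.

Section~\ref{sec:prelim} fixes the terminology. The main theorem is stated in Subsection~\ref{sub:main} and proved in the rest of Section~\ref{sec:poly}. The other three entries of the table are established in Section~\ref{sec:versus}. Section~\ref{sec:appl} deals with the size of the subproblems in hypodifferential descent and with the relation to minimax problems.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $f \colon \R^d \to \R$ is convex, $|\cdot|$ is the Euclidean norm, and $B(x, \rho)$ is a closed ball. With a compact convex set $\hd f(x) \subset \R \times \R^d$ we associate the \textit{model}
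\[
  \Phi_x(y) = f(x) + \max_{(a, v) \in \hd f(x)} \big( a + \langle v, y - x \rangle \big).
\]
The set is a \textit{hypodifferential} of $f$ at $x$ if $\Phi_x(x) = f(x)$ and $f(x + th) - \Phi_x(x + th) = o(t)$ as $t \downarrow 0$ for every $h$. In this case \cite[Theorem~3.1]{Dolgopolik}
\begin{equation} \label{eq:top}
  \partial f(x) = \{ v \mid (0, v) \in \hd f(x) \}.
\end{equation}

\begin{definition}[\cite{Dolgopolik}]
A hypodifferential map $\hd f$ on $\R^d$ is \textit{consistent} if $\Phi_x \le f$ for all $x$. It is a \textit{Lipschitzian approximation} with constant $L$ if
\begin{equation} \label{eq:approx}
  |f(y) - \Phi_x(y)| \le \frac{L}{2} |y - x|^2 \quad \forall x, y \in \R^d.
\end{equation}
It has the \textit{Lipschitz property} if it is also Lipschitz continuous in the Pompeiu-Hausdorff metric.
\end{definition}

Any family of compact convex sets satisfying \eqref{eq:approx} is a hypodifferential map.

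\begin{remark} \label{rem:single}
For $f(x) = |x|$ on $\R$, the map $\co\{ (2x - 2|x|, 1), (-2x - 2|x|, -1) \}$ is Lipschitz continuous, but its error at $y = -x$ equals $|y - x|$. For $f = 0$, the map equal to $\{ (0, 0) \}$ for $x \le 0$ and to $[-1, 0] \times \{ 0 \}$ for $x > 0$ has zero error and is discontinuous.
\end{remark}

\begin{lemma} \label{lem:hessian}
If a polytope-valued map satisfies \eqref{eq:approx} and $f$ is $C^2$ near $x$, then $\| \nabla^2 f(x) \| \le L$.
\end{lemma}

\begin{proof}
By \eqref{eq:top}, all vertices of $\hd f(x)$ other than $(0, \nabla f(x))$ have $a < 0$. Hence $\Phi_x$ coincides near $x$ with the first-order Taylor polynomial of $f$.
\end{proof}

A \textit{tangent} of $f$ at $z$ is an affine function $f(z) + \langle v, \cdot - z \rangle$ with $v \in \partial f(z)$. The tangents at the points of a compact set form a compact subset of the $(d + 1)$-dimensional space of affine functions. For $\rho \ge 0$ put
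\[
  E_{x, \rho}(y) = \max\big\{ \ell(y) \bigm| \ell \text{ is a tangent of $f$ at a point of } B(x, \rho) \big\}.
\]
This is a convex minorant of $f$ which equals $f$ on $B(x, \rho)$. It increases with the ball, and $E_{x, \rho} \to E_{x, 0}$ pointwise as $\rho \downarrow 0$.

\begin{lemma} \label{lem:extrapolation}
Let $\rho > 0$, and let $g$ be a convex function on $\R^d$ with $f - \delta \le g \le f$ on $B(x, 2\rho)$. Then
\[
  E_{x, \rho}(y) \le g(y) + \delta \big( 1 + |y - x| / \rho \big) \quad \forall y \in \R^d.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be a tangent at $z \in B(x, \rho)$. The convex function $g - \ell$ is nonpositive at $z$ and at least $-\delta$ on $B(z, \rho)$. By convexity along the rays from $z$, it is at least $-\delta |y - z| / \rho$ outside this ball. Finally, $|y - z| \le \rho + |y - x|$.
\end{proof}

\section{Hypodifferentials with a bounded number of vertices}
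\label{sec:poly}

\subsection{Exceptional radii and the main theorem}
\label{sub:main}

\begin{definition}
Let $L \ge 0$. A dyadic radius $\rho = 2^k$, $k \in \mathbb{Z}$, is \textit{$L$-exceptional} at $x$ if
\[
  f(y) > E_{x, \rho}(y) + L \rho^2 \quad \text{for some } y \in B(x, 4 \rho).
\]
We write $f \in \mathcal{E}(n, L)$ if at every point of $\R^d$ at most $n$ radii are $L$-exceptional.
\end{definition}

A function with a Lipschitz gradient has no $L$-exceptional radii when $L$ is large. For $|\cdot|$ on $\R$, only the radii between $|x|/4$ and $|x|$ can be exceptional at $x$.

\begin{theorem} \label{thm:main}
Let $f \colon \R^d \to \R$ be convex and Lipschitz continuous with constant $G > 0$. The following conditions are equivalent:
\begin{enumerate}
\item[(a)] $f \in \mathcal{E}(n, L)$ for some $n$ and $L > 0$;
\item[(b)] for some $m$ and $L > 0$ there is a Lipschitzian approximation of $f$ with constant $L$ whose values are polytopes with at most $m$ vertices;
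\item[(c)] $f$ has a consistent hypodifferential map with the Lipschitz property whose values are polytopes with a bounded number of vertices.
\end{enumerate}
More precisely, (b) implies $f \in \mathcal{E}(3m, 14L)$. Under (a), the map in (c) can be chosen with at most $N$ vertices, with constant $CL$ in \eqref{eq:approx}, and with Lipschitz constant $C(G + L)$, where $N$ and $C$ depend only on $d$ and $n$.
\end{theorem}

The implication (c)$\Rightarrow$(b) is trivial.

\begin{proof}[Proof of (b)$\Rightarrow$(a)]
Fix $x$ and write $\Phi_x = \max_{i \le m} \ell_i$ with affine $\ell_i$. Let $r_i \in [0, \infty]$ be the distance from $x$ to the closed convex set $\{ \Phi_x = \ell_i \}$. For all but $3m$ dyadic radii $\rho$, no $r_i$ lies in $(\rho/2, 4\rho]$. Take such a $\rho$ and a point $y$ with $\rho < |y - x| \le 4\rho$.

Some $\ell_i$ equals $\Phi_x$ at $y$. Then $r_i \le \rho/2$, so $\ell_i = \Phi_x$ on a segment $[z, y]$ with $z \in B(x, \rho/2)$. Let $u$ be the point of this segment with $|u - z| = \rho/2$. Then $u \in B(x, \rho)$ and $y = z + \lambda(u - z)$ with $1 \le \lambda \le 9$. The convex function $F = E_{x, \rho} - \ell_i$ equals $f - \Phi_x$ at $z$ and at $u$. Therefore
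\[
  F(y) \ge \lambda F(u) - (\lambda - 1) F(z) \ge - \tfrac{9}{2} L \rho^2 - L \rho^2.
\]
Since $f(y) \le \ell_i(y) + 8 L \rho^2$, we get $f(y) \le E_{x, \rho}(y) + 14 L \rho^2$.
\end{proof}

The implication (a)$\Rightarrow$(c) takes up the next two subsections. Condition (a) is used through the following estimate.

\begin{lemma} \label{lem:stretch}
Let $R$ be a dyadic radius, and let $r < R$ be a dyadic radius or zero. If no radius in $[r, R)$ is $L$-exceptional at $x$, then
\[
  E_{x, R}(y) \le E_{x, r}(y) + L R \big( R + |y - x| \big) \quad \forall y \in \R^d.
\]
\end{lemma}

\begin{proof}
If $\rho$ is not exceptional, Lemma~\ref{lem:extrapolation} with radius $2\rho$ and $g = E_{x, \rho}$ gives $E_{x, 2\rho}(y) \le E_{x, \rho}(y) + L \rho (\rho + |y - x|)$. Sum over the dyadic $\rho \in [r, R)$.
\end{proof}

\subsection{Polyhedral approximation on a ball}
\label{sub:ball}

Here we show that counting scales forces polyhedrality. We first assume that the subdifferentials are polytopes, and then prove that they have to be.

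\begin{lemma} \label{lem:ball}
Let $f \in \mathcal{E}(n, L)$ with $L \ge 0$, and let $\rho$ be a dyadic radius. Suppose that $\partial f(x)$ is a polytope with at most $\nu$ vertices for all $x \in B(x_0, 2\rho)$. Then there are at most $N(d, n, \nu)$ tangents at points of $B(x_0, 2\rho)$ whose maximum is at least $f - 28(n + 1) L \rho^2$ on $B(x_0, \rho)$.
\end{lemma}

\begin{proof}
Replacing $f$ by $\rho^{-2} f(x_0 + \rho\, \cdot)$, we may assume that $x_0 = 0$ and $\rho = 1$. Put $\kappa = 28L$. We say that a tangent $\ell$ \textit{serves} $y$ if $\ell(y) \ge f(y) - (n + 1)\kappa$. Let $\mu$ be a probability measure on a finite set $Y \subset B(0, 1)$. In the first two parts we find one tangent, at a point of $B(0, 2)$, that serves a set of measure at least $\eta = 33^{-dn} / \nu$.

\textbf{1. A sequence of balls.} We construct points $x_t$, dyadic radii $r_t$, sets $Y_t \subseteq Y$ and integers $j_t$ such that
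\begin{equation} \label{eq:invariant}
  f - E_{x_t, r_t} \le (j_t + 1) \kappa \quad \text{on } Y_t.
\end{equation}
Start from $x_0 = 0$, $r_0 = 1$, $Y_0 = Y$ and $j_0 = 0$. At step $t$, choose for each $y \in Y_t$ a point $z(y) \in B(x_t, r_t)$ with a tangent attaining $E_{x_t, r_t}(y)$. Cover $B(x_t, r_t)$ by at most $33^d$ balls of radius $r_t / 16$ centred in it. For one of the centres, which we call $x_{t + 1}$, the set
\[
  Y' = \{ y \in Y_t \mid z(y) \in B(x_{t + 1}, r_t / 16) \}
\]
has measure at least $33^{-d} \mu(Y_t)$.

If $f - E_{x_{t + 1}, r_t/2} \le (j_t + 1)\kappa$ on the whole of $Y_t$, put $r_{t + 1} = r_t / 2$, $Y_{t + 1} = Y_t$ and $j_{t + 1} = j_t$. Otherwise call $t$ a \textit{break}, and put $r_{t + 1} = r_t / 16$, $Y_{t + 1} = Y'$ and $j_{t + 1} = j_t + 1$. In both cases \eqref{eq:invariant} is preserved. Moreover, if $s = 0$ or $s - 1$ is a break, then
\begin{equation} \label{eq:start}
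  f - E_{x_s, r_s} \le j_s \kappa \quad \text{on } Y_s.
\end{equation}
The points $x_t$ converge to a point $x$, and $|x - x_t| \le 2 r_t$ for all $t$.

\textbf{2. There are at most $n$ breaks.} Let $t$ be a break, and let $s \le t$ be the step following the previous break ($s = 0$ if there is none). By \eqref{eq:start} and the definition of a break, some $y \in Y_t$ satisfies $E_{x_s, r_s}(y) - E_{x_{t + 1}, r_t/2}(y) > \kappa$. We have $B(x_s, r_s) \subset B(x, 4 r_s)$. Also $B(x, r_t/4) \subset B(x_{t + 1}, r_t/2)$, because $|x - x_{t + 1}| \le r_t / 8$. As $r_s \le 1$ and $|y - x| \le 3$, it follows that
\[
  E_{x, 4 r_s}(y) - E_{x, r_t/4}(y) > \kappa \ge 4 L r_s \big( 4 r_s + |y - x| \big).
\]
By Lemma~\ref{lem:stretch}, the interval $[r_t/4, 2 r_s]$ contains a radius exceptional at $x$. The interval belonging to the next break ends at $r_t / 8$. Thus these intervals are disjoint, and there are at most $n$ breaks.

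Consequently, the sets $Y_t$ stabilize at a set $Y_\infty$ of measure at least $33^{-dn}$. Since $B(x_t, r_t) \subset B(x, 3r_t)$, passing to the limit in \eqref{eq:invariant} gives $f - E_{x, 0} \le (n + 1)\kappa$ on $Y_\infty$. The function $E_{x, 0}$ is the maximum of at most $\nu$ tangents, so one of them serves a set of measure at least $\eta$.

\textbf{3. From a fraction to all points.} The measure $\mu$ was arbitrary. Apply the minimax theorem to the finite game in which one player picks $y \in Y$ and the other picks a subset of $Y$ served by a tangent. We obtain a finitely supported probability measure $\pi$ on the tangents at points of $B(0, 2)$ under which each $y \in Y$ is served with probability at least $\eta$.

The inequality $\ell(y) \ge f(y) - (n + 1)\kappa$ defines a half-space in the space $\R^{d + 1}$ of affine functions. By the $\varepsilon$-net theorem \cite{HausslerWelzl}, \cite[Section~10.2]{Matousek}, the support of $\pi$ has a subset of $\mathcal{O}(d \eta^{-1} \log(2/\eta))$ points that meets every half-space of measure at least $\eta$. These tangents serve all of $Y$, and the bound on their number does not depend on $Y$. Let $Y$ increase to a dense subset of $B(0, 1)$ and use the compactness of the set of tangents.
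\end{proof}

\begin{lemma} \label{lem:subdiff}
If $f \in \mathcal{E}(n, L)$, then every $\partial f(x)$ is a polytope with at most $\nu(d, n)$ vertices.
\end{lemma}

\begin{proof}
We prove by induction on $j$ that there is a bound $\nu_j$ for the subdifferentials of dimension at most $j$, valid for all $L \ge 0$ and all $f \in \mathcal{E}(n, L)$. Clearly $\nu_0 = 1$. Let $\Pi = \partial f(x)$ have dimension $j \ge 1$.

The functions $f_i(h) = 2^i (f(x + 2^{-i} h) - f(x))$ belong to $\mathcal{E}(n, 2^{-i} L)$ and converge locally uniformly to the support function $g$ of $\Pi$. The tangents of the $f_i$ at points of a fixed closed ball are uniformly bounded, and their limits are tangents of $g$ at points of that ball. Hence $\limsup_i E^{f_i}_{z, \rho} \le E^g_{z, \rho}$ pointwise, where the superscript indicates the function. So a radius that is $0$-exceptional for $g$ at $z$ is $2^{-i} L$-exceptional for $f_i$ at $z$ for all large $i$. Thus $g \in \mathcal{E}(n, 0)$.

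Let $V$ be the linear subspace parallel to the affine hull of $\Pi$. For $z \notin V^\perp$ the set $\partial g(z)$ is a proper face of $\Pi$, and by induction it is a polytope with at most $\nu_{j - 1}$ vertices. Cover the unit sphere of $V$ by at most $9^d$ balls of radius $1/4$ centred on it. The doubled balls miss $V^\perp$, so Lemma~\ref{lem:ball} applies to $g$ on each ball, with $L = 0$. The tangents of $g$ are linear functions with gradients in $\Pi$. We obtain a set $F \subset \Pi$ of at most $9^d N(d, n, \nu_{j - 1})$ points whose support function equals $g$ on $V$. Since $F$ and $\Pi$ lie in one translate of $V$, we have $\Pi = \co F$.
\end{proof}

\subsection{Construction of a Lipschitz continuous hypodifferential}
\label{sub:glue}

We now have a polyhedral model on every ball. A quadratic estimate at $x$ involves infinitely many balls, while only boundedly many models may be used. We merge the models along stretches of nonexceptional radii, going from small radii to large ones. Near an exceptional radius neighbouring models can be far apart. To compensate for this, a second pass, from large radii to small ones, bounds each model from below by the coarser ones.

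\begin{proof}[Proof of (a)$\Rightarrow$(c)]
The letter $C$ denotes constants depending only on $d$ and $n$. Put $\rho_k = 2^k$ and choose $k_0$ with $G/L \le \rho_{k_0} < 2G/L$. For a given $x$ write
\[
  E_k = E_{x, \rho_k}, \qquad w_k(y) = L \rho_k \big( \rho_k + |y - x| \big).
\]
Note that $2 w_{k - 1} \le w_k \le 4 w_{k - 1}$. Inequalities between functions hold on all of $\R^d$, and we add a superscript $x$ when the base point matters.

\textbf{1. Local models.} Scale the standard triangulation of the cubic lattice so that its simplices have diameter $\rho_k$. Let $\psi_{k, z}$ be the piecewise affine hat function of its vertex $z$. These functions are nonnegative, sum to one, and are $C / \rho_k$-Lipschitz. The function $\psi_{k, z}$ vanishes outside $B(z, \rho_k)$, and at most $d + 1$ of them are positive at any point.

By Lemmas~\ref{lem:ball} and~\ref{lem:subdiff}, for each vertex $z$ there is a maximum $M_{k, z}$ of at most $C$ tangents at points of $B(z, 8\rho_k)$ such that $M_{k, z} \ge f - C L \rho_k^2$ on $B(z, 4\rho_k)$. Call a vertex $z$ of level $k$ \textit{near} $x$ if $|x - z| \le 2\rho_k$. For such $z$, Lemma~\ref{lem:extrapolation} gives
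\begin{equation} \label{eq:M}
  E_k - C_0 w_k \le M_{k, z} \le E_{k + 4}.
\end{equation}

Let $R_k$ be the set of points at which none of $\rho_{k - 2}, \ldots, \rho_{k + 4}$ is exceptional, and put
\[
  \theta_k(x) = \max\big\{ 0, \, 1 - 4 \dist(x, R_k) / \rho_k \big\}
\]
($\theta_k = 0$ if $R_k$ is empty). Call $k$ \textit{active} at $x$ if $\theta_k(x) < 1$. At most $7n$ indices are active at any point. If $\theta_k(x) > 0$, take $\hat{x} \in R_k$ with $|x - \hat{x}| \le \rho_k / 4$. Then $B(x, \rho_{k + 4}) \subset B(\hat{x}, \rho_{k + 5})$ and $B(\hat{x}, \rho_{k - 2}) \subset B(x, \rho_{k - 1})$. Lemma~\ref{lem:stretch} at $\hat{x}$ therefore yields
\begin{equation} \label{eq:good}
  E_{k + 4} \le E_{k - 1} + C_1 w_k \quad \text{if } \theta_k(x) > 0.
\end{equation}

\textbf{2. The upward pass.} Put $\Lambda_k = E_{x, 0}$ for all $k$ smaller than every index active at $x$, and define recursively
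\[
  P_{k, z} = (1 - \theta_k(x)) M_{k, z} + \theta_k(x) \Lambda_{k - 1}, \qquad
  \Lambda_k = \sum_z \psi_{k, z}(x) P_{k, z}.
\]
If $k$ is not active, then $P_{k, z} = \Lambda_k = \Lambda_{k - 1}$ for all $z$. We claim that for $z$ near $x$
\begin{equation} \label{eq:P}
  E_k - C_2 w_k \le P_{k, z} \le E_{k + 4}, \qquad E_k - C_2 w_k \le \Lambda_k \le E_{k + 4},
\end{equation}
where $C_2 = \max\{ 1, C_0, 2 C_1 \}$. For all sufficiently small $k$ this follows from Lemma~\ref{lem:stretch} with $r = 0$. The induction step follows from \eqref{eq:M} and from the fact that, when $\theta_k(x) > 0$,
\[
  \Lambda_{k - 1} \ge E_{k - 1} - C_2 w_k / 2 \ge E_k - (C_1 + C_2 / 2) w_k.
\]
Combining \eqref{eq:M}--\eqref{eq:P}, we obtain the following fact.
\begin{itemize}
\item[(A)] If $\theta_k(x) > 0$, then any two of the functions $M_{k, z}$, $P_{k - 1, z'}$ and $\Lambda_{k - 1}$, with $z$ and $z'$ near $x$, differ by at most $C w_k$.
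\end{itemize}

\textbf{3. The downward pass.} Put $H_{k_0 + 1} = - \infty$ and
\[
  H_k = \sum_z \psi_{k, z}(x) \max\{ P_{k, z}, H_{k + 1} \}, \quad k \le k_0.
\]
These functions are convex, and $\max\{ \Lambda_k, H_{k + 1} \} \le H_k \le f$. Let $z$ be near $x$. If $k \le k_0 - 4$, then by \eqref{eq:P}
\[
  P_{k, z} \le E_{k + 4} \le \Lambda_{k + 4} + C w_k \le H_{k + 1} + C w_k.
\]
If $k_0 - 4 < k \le k_0$, then $0 \le f - P_{k, z} \le 2G |\cdot - x| + C w_k \le C w_k$ by the choice of $k_0$. This gives a second fact.
\begin{itemize}
\item[(B)] For $k \le k_0$, the functions $\max\{ P_{k, z}, H_{k + 1} \}$ with $z$ near $x$ differ from each other by at most $C w_k$. For $k \le k_0 - 4$ also $0 \le H_k - H_{k + 1} \le C w_k$.
\end{itemize}

If $k < k_0$ and neither $k$ nor $k + 1$ is active, then $P_{k, z} = \Lambda_{k + 1} \le H_{k + 1}$, and so $H_k = H_{k + 1}$. Hence $H_k$ stabilizes as $k \to - \infty$. Denote the final function by $\varphi_x$. It is built from $E_{x, 0}$ and at most $7n(d + 1)$ functions $M_{k, z}$ by $\mathcal{O}(d(n + 1))$ maxima and convex combinations. So it is a maximum of affine functions whose number is bounded in terms of $d$ and $n$. Each of them is a convex combination of tangents at points of $B(x, 16 \rho_{k_0})$.

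We have $E_{x, 0} \le \varphi_x \le f$. If $\rho_{k - 1} < |y - x| \le \rho_k$ with $k \le k_0$, then $\varphi_x(y) \ge \Lambda_k(y) \ge f(y) - C_2 w_k(y)$. If $|y - x| > \rho_{k_0}$, then $f(y) - \varphi_x(y) \le 2G |y - x| \le 2L |y - x|^2$. Thus
\begin{equation} \label{eq:quadratic}
  0 \le f(y) - \varphi_x(y) \le C L |y - x|^2 \quad \forall x, y.
\end{equation}

\textbf{4. Dependence on the point.} Let $0 < \varepsilon = |x - x'| \le \rho_{k_0 - 4}$, and choose $j$ with $\rho_{j - 1} < \varepsilon \le \rho_j$. Fix $y$; in this part all models are evaluated at $y$. Put $\delta = L \varepsilon (\rho_{k_0} + |y - x|)$, and let $I$ be the set of indices active at $x$ or at $x'$. It has at most $14n$ elements.

For $j \le k \le k_0$, let $Z_k$ consist of the vertices with $\psi_{k, z}(x) + \psi_{k, z}(x') > 0$. They are near both points. We have
\begin{equation} \label{eq:weights}
  |\theta_k(x) - \theta_k(x')| + \sum_{z \in Z_k} |\psi_{k, z}(x) - \psi_{k, z}(x')| \le \frac{C \varepsilon}{\rho_k},
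  \qquad \frac{\varepsilon}{\rho_k} \big( w_k^x + w_k^{x'} \big) \le 3 \delta.
\end{equation}
In particular, $w_j^x + w_j^{x'} \le 6\delta$.

Put $D_k = \max_{z \in Z_k} |P^x_{k, z} - P^{x'}_{k, z}|$. By the definition of $P_{j, z}$ and (A), both $P^x_{j, z}$ and $P^{x'}_{j, z}$ are within $C\delta$ of $M_{j, z}$. So $D_j \le C \delta$. Let $k > j$. By symmetry we may suppose that $\theta = \theta_k(x) \ge \theta' = \theta_k(x')$. If $\theta = 0$, then $D_k = 0$. Otherwise write
\begin{align*}
  P^x_{k, z} - P^{x'}_{k, z} = {} & (\theta - \theta') \big( \Lambda^x_{k - 1} - M_{k, z} \big)
  + \theta' \sum_{u \in Z_{k - 1}} \big( \psi_{k - 1, u}(x) - \psi_{k - 1, u}(x') \big) P^x_{k - 1, u} \\
  & + \theta' \sum_{u \in Z_{k - 1}} \psi_{k - 1, u}(x') \big( P^x_{k - 1, u} - P^{x'}_{k - 1, u} \big).
\end{align*}
The coefficients in the second term sum to zero. By (A) and \eqref{eq:weights}, the first two terms are therefore at most $C \delta$ in absolute value. The first vanishes if $k \notin I$, and the second vanishes if $k - 1 \notin I$. The third is at most $D_{k - 1}$ in absolute value. Hence $D_k \le D_{k - 1}$ with at most $28n$ exceptions, at which $D_k \le D_{k - 1} + C \delta$. It follows that $D_k \le C \delta$ for $j \le k \le k_0$.

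Now put $\Delta_k = |H_k^x - H_k^{x'}|$ and $\Delta_{k_0 + 1} = 0$. The same splitting, with (B) in place of (A), gives
\[
  \Delta_k \le \max\{ D_k, \Delta_{k + 1} \} + C \delta,
\]
and the last term is absent if $k \notin I$. Therefore $\Delta_j \le C \delta$. By (B), $0 \le \varphi_x - H_j^x \le C \sum_{k < j} w_k^x \le C \delta$, and likewise for $x'$. We conclude that
\begin{equation} \label{eq:lipschitz}
  |\varphi_x(y) - \varphi_{x'}(y)| \le C \varepsilon \big( G + L |y - x| \big) \quad \forall y \in \R^d.
\end{equation}

\textbf{5. The hypodifferential.} Put $A = 32 G \rho_{k_0}$. By Part~3, $\varphi_x = f(x) + \max_i (a_i + \langle v_i, \cdot - x \rangle)$ with boundedly many terms, where $-A \le a_i \le 0$ and $|v_i| \le G$. Define
\[
  \hd f(x) = \big\{ (a, v) \bigm| a \ge -A, \; f(x) + a + \langle v, \cdot - x \rangle \le \varphi_x \big\}.
\]
By Farkas' lemma this is the convex hull of the points $(a_i, v_i)$ and $(-A, v_i)$. Its model is $\varphi_x$, so by \eqref{eq:quadratic} the map $\hd f$ is a consistent Lipschitzian approximation.

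Let $x$ and $x'$ be as in Part~4, let $(a, v) \in \hd f(x)$, and let $\ell = f(x) + a + \langle v, \cdot - x \rangle$. By \eqref{eq:lipschitz}, the concave function $\ell - C \varepsilon (G + L |\cdot - x|)$ lies below the convex function $\varphi_{x'}$. Some affine function $f(x') + a' + \langle v', \cdot - x' \rangle$ lies between them. Then $|v' - v| \le C L \varepsilon$, $|v'| \le G$, and, comparing values at $x$, $a' \ge a - C G \varepsilon$. The vector $v'$ belongs to the convex hull of the gradients of the pieces of $\varphi_{x'}$, so $(-A, v') \in \hd f(x')$. Consequently, the point
\[
  \big( \max\{ -A, \min\{ a, a' \} \}, \, v' \big)
\]
belongs to $\hd f(x')$ and is within $C(G + L)\varepsilon$ of $(a, v)$. Exchanging $x$ and $x'$ gives the Lipschitz estimate for $|x - x'| \le \rho_{k_0 - 4}$. For other pairs, subdivide the segment $[x, x']$.
\end{proof}

\section{Lipschitz continuity versus Lipschitzian approximation}
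\label{sec:versus}

\subsection{Lipschitz continuous triangles}

Condition (b) of Theorem~\ref{thm:main} cannot be replaced by Lipschitz continuity.

\begin{proposition}
There is a Lipschitz convex function on $\R$ that has a consistent Lipschitz continuous hypodifferential map with at most three vertices, but has no polytope-valued Lipschitzian approximation.
\end{proposition}

\begin{proof}
For $\tau > 0$ let $h(x) = \max_{|v| \le 1} (vx - \tau v^2/2)$ be the Huber function, and put $u = h'(x)$. The set
\[
  T(x) = \Big\{ \big( vx - \tau b - h(x), \, v \big) \Bigm| |v| \le 1, \; \tfrac12 \big( uv + |u - v| \big) \le b \le \tfrac12 \Big\}
\]
is the convex hull of the three points with $v \in \{ -1, u, 1 \}$ and $b = v^2/2$. It is a consistent hypodifferential of $h$. The lower bound for $b$ is $1$-Lipschitz in $u$, and $\tau u$ is $1$-Lipschitz in $x$. Comparing points with the same $v$ shows that $T$ is $3$-Lipschitz, whatever $\tau$ is.

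For $j \ge 1$ let $x_j = 4^{-j}$ and $c_j = x_j / 4$, and let $h_j$ and $T_j$ correspond to $\tau = c_j^2$. Take a $1/c_j$-Lipschitz function $\chi_j$ with values in $[0, 1]$ that equals $1$ for $|x - x_j| \le c_j$ and $0$ for $|x - x_j| \ge 2c_j$. The supports of the $\chi_j$ are disjoint. Put $f(x) = \sum_j c_j h_j(x - x_j)$ and
\[
  \hd f(x) = \sum_j c_j \Big( \chi_j(x) T_j(x - x_j) + (1 - \chi_j(x)) \big( 0, h_j'(x - x_j) \big) \Big).
\]
This is a consistent hypodifferential map with at most three vertices. Each summand is locally constant outside the support of its $\chi_j$. On the support it is Lipschitz with an absolute constant, since there $T_j(x - x_j)$ is uniformly bounded, and $h_j'(x - x_j)$ is locally constant wherever $\chi_j$ varies. Hence $\hd f$ is Lipschitz continuous. On the other hand, $f''(x_j) = 1 / c_j \to \infty$, and Lemma~\ref{lem:hessian} applies.
\end{proof}

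\subsection{Hypodifferentials of bounded rank}

Let $S(x)$ be the projection of $\hd f(x)$ to $\R^d$. We call $\dim S(x)$ the \textit{rank} of $\hd f(x)$. The model of a hypodifferential of rank $r$ is an affine function plus a convex function of $r$ linear forms. Such models arise when the inner map of a composite function is linearized.

\begin{proposition}
Suppose that $f$ has a hypodifferential map of rank at most $r$ that is Lipschitz continuous with constant $L > 0$. Then it has a Lipschitzian approximation of rank at most $r$ with constant $3L$.
\end{proposition}

\begin{proof}
The function
\[
  c_x(v) = \min_z \Big( f(z) - f(x) - \langle v, z - x \rangle + \frac{L}{2} |z - x|^2 \Big)
\]
is finite and concave. Take the convex hull of $\{ (c_x(v), v) \mid v \in S(x) \}$, and let $\Phi_x$ be its model. Choosing $z = y$ gives $\Phi_x(y) \le f(y) + \frac{L}{2}|y - x|^2$.

For the opposite bound take $u \in \partial f(y) \subset S(y)$ and $v \in S(x)$ with $|u - v| \le L|y - x|$. The subgradient inequality at $y$ gives $c_x(v) \ge f(y) - f(x) - \langle u, y - x \rangle - |u - v|^2 / (2L)$. Hence $\Phi_x(y) \ge f(y) - \frac{3L}{2} |y - x|^2$.
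\end{proof}

In the other direction even ordinary continuity may require full rank.

\begin{theorem}
For every $d$ there is a Lipschitz convex function on $\R^d$ that has a Lipschitzian approximation of rank at most one, while each of its continuous hypodifferential maps has rank $d$ at some point.
\end{theorem}

\begin{proof}
\textbf{1. The function.} Fix a smooth function $\chi \colon \R^d \to [0, 1]$ with $\chi(0) = 1$ that is supported in the open unit ball. A \textit{bump} with ball $B(c, s)$, $s \le 1$, and unit direction $e$ is the function
\[
  g(y) = \zeta(y) |\langle e, y - c \rangle|, \qquad \zeta(y) = s \chi((y - c)/s).
\]
It is the absolute value of a smooth function whose first two derivatives are bounded by a constant $C$ independent of $c$, $s$ and $e$.

A \textit{site} is a triple $(p, e, r)$ of a point, a unit vector and a radius. To a site we attach a sequence of bumps with pairwise disjoint balls $B(c_i, s_i) \subset B(p, r)$, where $c_i \to p$. Their directions run periodically through a basis of $\R^d$ made of unit vectors within distance $r$ of $e$. To a bump $(c, s, e)$ we attach the sites $(c + 2 r_i e, e, r_i)$, where $r_i = 4^{-i} s$ and $i \ge 1$. The balls of these sites are disjoint and lie in $B(c, s)$.

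Starting from one site with $p = 0$ and $r = 1$, construct $d$ generations of bumps. Let $f_j$ be the sum of the bumps of generation $j$. Their balls are disjoint, so $f_j$ is also their supremum, and $f_j + C|\cdot|^2$ is convex. Put $f = q + f_1 + \ldots + f_d$, where $q$ is a convex function with a bounded Lipschitz gradient that equals $dC|\cdot|^2$ on $B(0, 2)$. Then $f$ is convex and Lipschitz. At the centre of each bump, $\partial f$ contains a nondegenerate segment parallel to the direction of that bump.

\textbf{2. An approximation of rank one.} Fix $x$ and write $h = y - x$. All $\mathcal{O}$-estimates below are uniform. A bump whose ball does not contain $x$ is $\mathcal{O}(|h|^2)$, and at most $d$ bumps are nonzero at $y$. The bumps whose balls contain $x$ form a chain. If it is nonempty, let $e'$ be the direction of its last member.

For a member $(c, s, e)$ of the chain put $b = \langle e, x - c \rangle$. Then $|e - e'| \le 2|b|$. This is trivial for the last member. For any other, $x$ lies in the ball of one of its sites, of radius $r_i$ say. Then $b \ge r_i$, while $|e - e'| \le r_i + r_i/4 + \ldots \le 2 r_i$.

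Since $|b| \le s$, $|\nabla \zeta| \le C$ and $\| \nabla^2 \zeta \| \le C/s$, we have
\[
  g(y) = \zeta(x) |b + \langle e, h \rangle| + |b| \langle \nabla \zeta(x), h \rangle + \mathcal{O}(|h|^2).
\]
With $\sigma = \pm 1$ such that $\sigma b = |b|$,
\[
  |b + \langle e, h \rangle| = |b| + \sigma \langle e, h \rangle + 2 \max\{ 0, - |b| - \sigma \langle e, h \rangle \}.
\]
Replacing $e$ by $e'$ in the last term changes nothing if $|h| \le |b|$, and changes it by at most $4|b||h| \le 4|h|^2$ otherwise. So, up to $\mathcal{O}(|h|^2)$, the function $f$ is an affine function plus a polyhedral convex function of $\langle e', h \rangle$. The affine pieces of this model define the required hypodifferential.

\textbf{3. Continuous maps have full rank.} Let $\hd f$ be continuous. Then $S$ is continuous, $\dim S$ is lower semicontinuous, and $S(x) \supset \partial f(x)$. Suppose that $\dim S(p) = l < d$ at the point $p$ of a site. We claim that $\dim S(c_i) > l$ at the centre of some bump attached to it.

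Otherwise, approximate $l + 1$ affinely independent points of $S(p)$ by points of $S(c_i)$. For large $i$ the latter span the affine hull of $S(c_i)$. Thus the subspaces parallel to $S(c_i)$ converge to the subspace parallel to $S(p)$. They contain the directions of the bumps, so the limit contains a basis of $\R^d$, which is impossible.

By lower semicontinuity, $\dim S > l$ also at the sites close to $c_i$. After at most $d$ generations the dimension reaches $d$.
\end{proof}

\section{Applications to nonsmooth convex optimization}
\label{sec:appl}

\subsection{The size of the subproblems}

Each iteration of the accelerated method of \cite[Subsection~4.2]{Dolgopolik} minimizes the sum of $\Phi_x$ and a quadratic function over the feasible set. Its rate $\mathcal{O}(1/k^2)$ is proved for consistent Lipschitzian approximations. By Theorem~\ref{thm:main}, a Lipschitz convex function meets these hypotheses with polytopes of bounded size exactly when it belongs to some class $\mathcal{E}(n, L)$.

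The bound on the number of vertices given by the proof is large. The next result shows that the cost of consistency and continuity, measured by the size of the subproblems, is only polynomial.

\begin{proposition}
Let $f$ satisfy condition (b) of Theorem~\ref{thm:main}. Then the map in (c) can be chosen so that the epigraph of each model is a projection of a polyhedron defined by $\mathcal{O}(d m^2)$ inequalities.
\end{proposition}

\begin{proof}
We first check that $m$ tangents suffice for each $M_{k, z}$. On $B(z, 4\rho_k)$ the given model $\max_{i \le m} \ell_i$ at $z$ differs from $f$ by at most $\delta = 8 L \rho_k^2$. Let $K_i$ be the part of this ball where $\ell_i$ is maximal. The sets $K_i$ with nonempty interior cover the ball. Let $c$ be the centroid of one of them and let $\ell$ be a tangent at $c$.

The affine function $\ell_i - \ell$ is at least $-\delta$ on $K_i$ and at most $\delta$ at $c$. By the Minkowski-Radon inequality, $c + (c - y)/d \in K_i$ for all $y \in K_i$. Hence $\ell_i - \ell \le (2d + 1)\delta$, and so $f - \ell \le (2d + 2)\delta$, on $K_i$.

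Run the construction of Subsection~\ref{sub:glue} with these local models and $n = 3m$. By \eqref{eq:top}, $E_{x, 0}$ is also a maximum of at most $m$ tangents. Thus $\varphi_x$ is obtained from $\mathcal{O}(dm)$ maxima of $m$ tangents by $\mathcal{O}(dm)$ pairwise maxima and convex combinations. All these operations are monotone. Introducing one epigraph variable for each of them gives the required polyhedron.
\end{proof}

\subsection{Comparison with minimax problems}

A finite maximum of functions with Lipschitz gradients satisfies (b), as one sees by linearizing the pieces. For such functions the accelerated method is essentially the classical one \cite[Section~2.3]{Nesterov}. Polytopal hypodifferentials do reach further.

\begin{example} \label{ex:notmax}
Let $q(t) = t^2$ for $|t| \le 1$ and $q(t) = 2|t| - 1$ otherwise. For $j \ge 1$ put $t_j = 4^{-j}$ and $r_j = t_j / 4$, and let the sequence $(\alpha_j)$ be dense in $(-1, 1)$. Define on $\R^2$
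\[
  \ell_j(s, t) = \alpha_j s + 2 t_j t - t_j^2 + r_j^2, \qquad
  f(s, t) = \max\Big\{ |s| + q(t), \; \sup_j \ell_j(s, t) \Big\}.
\]
The function $\ell_j$ exceeds $|s| + q(t)$ only where $|t - t_j| < r_j$, and by at most $r_j^2$.

At a point $(s_0, t_0)$ take the two affine functions $\pm s + q(t_0) + q'(t_0)(t - t_0)$. Add $\ell_j$ if $|t_0 - t_j| \le 2r_j$, which holds for at most one $j$. An omitted $\ell_j$ exceeds $|s| + q(t)$ only where $|t - t_0| > r_j$. So the error of this model lies between $0$ and $2(t - t_0)^2$, and (b) holds with $m = 3$.

Near $(0, t_j)$ we have $f = \ell_j$. Therefore every point of $[-1, 1] \times \{ 0 \}$ is a limit of gradients of $f$ at points tending to the origin. A finite maximum of $C^1$ functions has only finitely many such limits. Thus $f$ is not such a maximum in any neighbourhood of the origin. For the same reason and by \eqref{eq:top}, no hypodifferential map of $f$ is the convex hull of finitely many continuous maps. In Theorem~\ref{thm:main} the polytopes move in a Lipschitz way, but in general their vertices cannot be made to do so.
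\end{example}

Among semialgebraic functions there are no examples of this kind, and the criterion becomes easy to check.

\begin{theorem}
Let $f$ be convex, Lipschitz and semialgebraic, and let $U$ be the open dense set of points near which $f$ is $C^2$. The following are equivalent:
\begin{enumerate}
\item $f$ satisfies the conditions of Theorem~\ref{thm:main};
\item $\nabla^2 f$ is bounded on $U$;
\item $f$ is a maximum of finitely many, not necessarily convex, functions with Lipschitz gradients.
\end{enumerate}
\end{theorem}

\begin{proof}
We have seen that 3 implies 1, and 1 implies 2 by Lemma~\ref{lem:hessian}. The remaining implication combines two known tools.

Every semialgebraic set is a finite union of sets in each of which any two points are joined by an arc of length at most a constant times their distance \cite{KurdykaParusinski}. Decompose $U = U_1 \cup \ldots \cup U_p$ in this way. Under condition 2, $\nabla f$ is $K$-Lipschitz on each $U_i$ for some $K$. By convexity,
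\[
  0 \le f(y) - f(x) - \langle \nabla f(x), y - x \rangle \le K |y - x|^2 \quad \forall x, y \in U_i.
\]
These two estimates are the hypotheses of Whitney's $C^{1,1}$ extension theorem \cite{Wells}. It provides a function $g_i$ on $\R^d$ with a Lipschitz gradient such that $g_i = f$ and $\nabla g_i = \nabla f$ on $U_i$. Comparison with the tangents at points of $U_i$ gives $g_i \le f + C \dist(\cdot, U_i)^2$.

Let $\delta_i$ be the regularized distance to the closure of $U_i$ \cite[Chapter~VI, Theorem~2]{Stein}. It is comparable with the distance, it is smooth where it is positive, and there $\nabla \delta_i$ and $\delta_i \nabla^2 \delta_i$ are bounded. So $\delta_i^2$ has a Lipschitz gradient. For large $C'$ the function $g_i - C' \delta_i^2$ is at most $f$ and equals $f$ on $U_i$. Since $U$ is dense, $f$ is the maximum of these $p$ functions.
\end{proof}

\section{Conclusions}

A bound on the number of exceptional radii characterizes the Lipschitz convex functions on $\R^d$ that have polytopal hypodifferentials of bounded size with the Lipschitz property. For polytopes the converse Taylor theorem survives the loss of smoothness: pointwise approximations can always be made consistent and Lipschitz continuous. For hypodifferentials of bounded rank it does not survive, and Lipschitz continuity becomes the stronger requirement. Polytopal hypodifferentials cover more than minimax problems, although not within the semialgebraic class.

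Our constants depend on the dimension, and the construction proves existence without giving an efficient procedure. We do not know whether the implication (b)$\Rightarrow$(c) holds in infinite-dimensional Hilbert spaces, or whether it holds without an increase in the number of vertices.

\begin{thebibliography}{99}

\bibitem{Abbasov} M.~E. Abbasov. Hypodifferential descent for strongly convex max-functions: constant stepsize, two-phase rates, and metric scaling. arXiv:2612.06278, 2026.

\bibitem{AlonKleitman} N.~Alon and D.~J. Kleitman. Piercing convex sets and the Hadwiger-Debrunner $(p,q)$-problem. \textit{Adv. Math.}, 96:103--112, 1992.

\bibitem{CheegerNaber} J.~Cheeger and A.~Naber. Lower bounds on Ricci curvature and quantitative behavior of singular sets. \textit{Invent. Math.}, 191:321--339, 2013.

\bibitem{DemyanovRubinov} V.~F. Demyanov and A.~M. Rubinov. \textit{Constructive Nonsmooth Analysis}. Peter Lang, 1995.

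\bibitem{Dolgopolik} M.~V. Dolgopolik. Hypodifferentials of nonsmooth convex functions and their applications to nonsmooth convex optimization. \textit{J. Convex Anal.}, 32:1255--1298, 2025. Statements are numbered as in the arXiv version of March 2023.

\bibitem{Griewank} A.~Griewank. On stable piecewise linearization and generalized algorithmic differentiation. \textit{Optim. Methods Softw.}, 28:1139--1178, 2013.

\bibitem{HausslerWelzl} D.~Haussler and E.~Welzl. $\varepsilon$-nets and simplex range queries. \textit{Discrete Comput. Geom.}, 2:127--151, 1987.

\bibitem{Kuntz} L.~Kuntz. A characterization of continuously codifferentiable functions and some consequences. \textit{Optimization}, 22:539--547, 1991.

\bibitem{KurdykaParusinski} K.~Kurdyka and A.~Parusi\'nski. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. \textit{Adv. Stud. Pure Math.}, 43:137--177, 2006.

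\bibitem{LinZhang} Z.~Lin and Z.~Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: convex optimization. arXiv:2601.14680, 2026.

\bibitem{Matousek} J.~Matou\v{s}ek. \textit{Lectures on Discrete Geometry}. Springer, 2002.

\bibitem{Nesterov} Yu.~Nesterov. \textit{Lectures on Convex Optimization}. Springer, 2018.

\bibitem{Stein} E.~M. Stein. \textit{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Wells} J.~C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. \textit{J. Differential Geom.}, 8:135--152, 1973.

\bibitem{ZhangSra} Z.~Zhang and S.~Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

\end{thebibliography}

\end{document}
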